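# A short analysis of decentralized learning in asymmetric bipartite queueing systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Freund, Lykouris, and Weng showed that $N$ queues can share $K$ servers of unknown, asymmetric service rates efficiently and without communication, by repeatedly running an ascending auction. We give a short, self-contained proof of their guarantees, for the same algorithms and parameters. A double count shows that the auction converges, one drift inequality covers all of their algorithms, and counting the jobs seen by arrivals bounds the cost of optimistic exploration. The proof also yields stronger statements. The queues need not know $N$, and the guarantees for adaptive exploration no longer depend on the inverse arrival rates.

## 1 Introduction

Bipartite queueing systems are a basic model of sequential learning in which a mistake has lasting consequences [KSJS21, GT23, SBP21]. Each of $N$ queues sends requests to $K$ servers. A server attends to one request at a time, and it completes a job of queue $i$ with a probability $\mu_{i,j}$ that depends on both parties. Jobs that are not completed accumulate.

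Freund, Lykouris, and Weng [FLW24] gave the first efficient and fully decentralized algorithm for this model. Their Decentralized Auction Mechanism (DAM) lets the queues imitate MaxWeight [TE92] by bidding for servers. It comes in three versions: DAM.K for known service rates, DAM.FE with forced exploration, and DAM.UCB with adaptive exploration.

The algorithms are simple, but their analysis is long. First, the guarantee for a single auction rests on eleven auxiliary lemmas, including a potential argument over $\log N$ scales and several inductions on prices. Second, each algorithm receives its own drift decomposition. Finally, the analysis of DAM.UCB spreads every error over a window of random length and needs the second moment of the number of errors.

In this work, we replace each of these parts with a direct argument. Our main result is the guarantee for DAM.UCB (Theorem 3), whose proof consists of Section 3, Lemma 3, and Section 5. The other three theorems of [FLW24] follow from the same tools. We use no result of [FLW24] without proof.

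### 1.1 Our contributions

**Convergence by double counting.** Each queue changes its bid at most $b=O(K/\varepsilon)$ times, where $\varepsilon$ is the traffic slackness. In a suitable block of time slots, at most $K$ queues keep their bids unchanged. Hence only $2K$ queues can still be bidding after $2b$ blocks, however large $N$ is, and these soon run out of changes. Near-optimality then follows by looking at the highest bid that each server ever receives. The argument shows that the term $\log N$ can be deleted from the parameters of the algorithms.

**One drift inequality.** We bound the drift over an entire epoch at once, for arbitrary estimates of the service rates. Learning enters through one term, the total length of the queues whose estimates mislead them.

**Charging errors to arrivals.** A queue can reach length $M$ only if arriving jobs have found it at each of the lengths $0,1,\dots,M-1$. The objective of [FLW24] is exactly the expected number of jobs that arrivals find, per time slot. It therefore controls the peak length of every queue, and with it the cost of every error. This replaces the factor $\sum_i 1/\lambda_i$ in the guarantee for DAM.UCB by $N$, where $\lambda_i$ are the arrival rates. For dynamic queues, it removes the assumed lower bound on these rates.

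### 1.2 Related work

**Auctions.** The auction and its analysis by approximate complementary slackness are due to Demange, Gale, and Sotomayor [DGS86] and to Bertsekas [Ber88]. Bounding the number of rounds through a budget of price increases is also standard [DNO14, ALT21]. The observation that at most one queue per server can keep its bid for long is from [FLW24]. Our double count replaces the multiscale argument that they build on it.

**Learning in queues.** Yang, Srikant, and Ying [YSY23] analyze centralized MaxWeight with UCB estimates. Closest to our learning argument is a later paper of Freund, Lykouris, and Weng [FLW23], also on centralized systems. It uses the fact that a queue with peak $M$ has cumulative length $\Omega(M^2)$, together with a second-moment bound on regret. Huang, Golubchik, and Huang [HGH23] exploit bounded increments in a related way. Our Lemma 6 is a version of that fact which counts only the slots with an arrival, combined with the classical principle that arrivals see time averages [Wol82].

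**Drift analysis.** Treating several time slots as one step of a quadratic Lyapunov function is a textbook device [Nee10]. Our parameter estimates and our counts of samples follow [FLW24] and the usual analysis of UCB [ACF02].

## 2 Preliminaries

**Queueing system.** In each slot $t=1,2,\dots$, queue $i\in[N]$ receives $A_i(t)\sim\mathrm{Ber}(\lambda_i)$ jobs. It may send one request, with a bid, to one server, even if it is empty. Each server $j\in[K]$ *selects* its highest bidder $i$, which is *served* if the coin $S_{i,j}(t)\sim\mathrm{Ber}(\mu_{i,j})$ equals one. All arrivals and coins are independent. A queue sees its own arrivals and the indicator $S_i(t)$ that it is served. Its length satisfies $Q_i(1)=0$ and
$$Q_i(t+1)=\big(Q_i(t)+A_i(t)-S_i(t)\big)^+ .$$

**Traffic slackness.** Let $\Phi$ be the set of nonnegative $N\times K$ matrices whose row and column sums are at most one. The queues know $\varepsilon,\delta\in(0,1]$ such that every nonzero service rate is at least $\delta$ and some $\phi\in\Phi$ satisfies
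$$(1+\varepsilon)\lambda_i\le\sum_j\phi_{i,j}\mu_{i,j}\qquad\text{for all } i. \tag{1}$$
In particular, $(1+\varepsilon)\lambda_i\le1$ and $(1+\varepsilon)\sum_i\lambda_i\le K$. Throughout, $\alpha=\varepsilon/16$.

**Objective.** We bound
$$\mathrm{Obj}(T)=\frac1T\sum_{t=1}^T\sum_i\lambda_i\,\mathbb E[Q_i(t)].$$

**Standard tools.** If $X$ is a sum of $n$ independent Bernoulli variables, then $\Pr\{|X-\mathbb EX|>a\}\le2e^{-2a^2/n}$ (Hoeffding) and $\Pr\{X\le\mathbb EX/2\}\le e^{-\mathbb EX/8}$ (Chernoff); see [BLM13]. We also use optional skipping [Doo36]. Suppose that each term of a $\mathrm{Ber}(\mu)$ sequence is independent of the past, and that the past determines whether the term is kept. Then the kept terms, continued by fresh coins if they run out, are i.i.d. $\mathrm{Ber}(\mu)$.

## 3 The auction with known service rates

Time is divided into epochs of $L$ slots, and epoch $\ell$ starts at $t_\ell=(\ell-1)L+1$. Fix any $\kappa\ge K$, let $\xi=\varepsilon^2/(3200K^2\kappa)$ and $\rho=-\ln(1-\delta)\in(0,\infty]$, and set
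$$T_c=\Big\lceil\max\Big(3,\frac4{\rho^2},\frac{2\ln(1/\xi)}\rho\Big)\Big\rceil,\qquad T_s=\Big\lceil\frac{99K\kappa T_c}{\varepsilon}\Big\rceil,\qquad L=\Big\lceil\Big(\frac{32}\varepsilon+1\Big)T_s\Big\rceil .$$
The choice $\kappa=K+\log N$ gives the parameters of [FLW24]. The choice $\kappa=K$ requires no knowledge of $N$.

With $H=L-T_s-T_c$, these parameters satisfy
$$H\ge(1-\alpha)L,\qquad H\ge\frac{3K}{(\alpha\delta)^2},\qquad K(T_s+1)(1-\delta)^{T_c}\le\frac\alpha2. \tag{2}$$
The first bound holds because $T_s+T_c\le2T_s\le\alpha L$. For the second, we have $H\ge31T_s/\varepsilon\ge3069KT_c/\varepsilon^2$. Moreover $T_c\delta^2\ge3/4$, since either $\delta\ge1/2$ or $\rho\le2\delta$. For the third, $\ln T_c\le\sqrt{T_c}\le\rho T_c/2$ gives $T_c(1-\delta)^{T_c}\le e^{-\rho T_c/2}\le\xi$, while $T_s+1\le100K\kappa T_c/\varepsilon$.

### 3.1 The algorithm

Each queue draws $\eta_i$ uniformly from $(0,10^{-9})$, once and independently. At the start of epoch $\ell$ it holds estimates $\bar\mu_{i,j}\in[0,1]$. It sets weights $w_{i,j}=\bar\mu_{i,j}Q_i(t_\ell)$ and private prices $p_{i,j}=0$, and *runs the auction* as follows.

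* **Converge phase (first $T_s$ slots).** The queue *moves* in the first slot. It moves again whenever it has neither raised a price nor been served in the preceding $T_c$ slots. In every other slot it repeats its previous request and bid.
* **Moves.** The queue picks $j$ maximizing $w_{i,j}-p_{i,j}$. If this value is positive, it *raises* $p_{i,j}$ by $\alpha(1-\eta_i)w_{i,j}$ and requests $j$ with bid $p_{i,j}$. Otherwise it *withdraws*, and makes no further request or move in this epoch.
* **Commit phase (rest of the epoch).** A queue that has not withdrawn repeats its last request and bid.

Let $\sigma(i)$ be the server that queue $i$ commits to. If it has withdrawn, $\sigma(i)=\perp$, and all rates and weights for $\perp$ are zero. DAM.K runs the auction in every epoch with $\bar\mu_{i,j}=\mu_{i,j}$.

In all the algorithms below, a bid of queue $i$ is $1\pm\eta_i$ times an element of a fixed countable set of positive numbers. Hence, almost surely, two queues never tie.

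### 3.2 Main result for DAM.K and its proof

**Theorem 1.** *Under DAM.K, for every $T\ge1$,*
$$\mathrm{Obj}(T)\le\frac{10KL}{\varepsilon}=O\Big(\frac{K^2\kappa T_c}{\varepsilon^3}\Big).$$

For $\kappa=K+\log N$ this is the bound of [FLW24]. For $\kappa=K$ it is independent of $N$.

A server *stalls* if, in $T_c$ consecutive slots among the first $T_s+T_c$ of an epoch, it selects a request each time and serves none. An epoch is *good* if all queues run the auction and no server stalls. Our first lemma is deterministic (proof in Section 3.3).

**Lemma 1.** *In a good epoch, no two queues commit to the same server, and every $\phi\in\Phi$ satisfies*
$$\sum_{i,j}\phi_{i,j}w_{i,j}\le(1+\alpha)\sum_iw_{i,\sigma(i)}.$$

Call queue $i$ *misled* in an epoch if the epoch is good and
$$\bar\mu_{i,j}<(1-\alpha)\mu_{i,j}\ \text{ for some } j,\qquad\text{or}\qquad\bar\mu_{i,\sigma(i)}>(1+2\alpha)\mu_{i,\sigma(i)} .$$
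Define the cost of epoch $\ell$, its error, and the Lyapunov function by
$$C_\ell=\sum_{t=t_\ell}^{t_{\ell+1}-1}\sum_i\lambda_i\mathbb E[Q_i(t)],\qquad R_\ell=\sum_{i\text{ misled}}Q_i(t_\ell),\qquad V_\ell=\sum_iQ_i(t_\ell)^2 .$$
The second lemma relates the three (proof in Section 3.4).

**Lemma 2.** *Suppose that the estimates for epoch $\ell$ are determined by the past and vanish whenever $\mu_{i,j}=0$. Suppose also that, given the past, all queues run the auction in this epoch with probability at least $1-1/L$. Then*
$$\varepsilon C_\ell\le5KL^2+8L\,\mathbb E[R_\ell]+2\,\mathbb E[V_\ell-V_{\ell+1}].$$

If $T\le L$, then $\mathrm{Obj}(T)\le KL$ under any algorithm. We therefore assume $T>L$ in the proofs of all theorems. Then $\ell_T=\lceil T/L\rceil$ satisfies $\ell_TL\le2T$.

*Proof of Theorem 1.* No queue is ever misled, and $V_1=0$. Summing Lemma 2 over $\ell\le\ell_T$ gives $\varepsilon T\cdot\mathrm{Obj}(T)\le5KL^2\ell_T\le10KLT$. ∎

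### 3.3 Convergence by double counting (Lemma 1)

**Some block contains no move.** A queue raises $p_{i,j}$ only while $p_{i,j}<w_{i,j}$, hence at most $1+1/(\alpha(1-\eta_i))$ times. Including its withdrawal, it makes at most $b=\lfloor18.5K/\varepsilon\rfloor$ moves. Cut the converge phase into blocks of $T_c+1\le\frac43T_c$ slots. There are at least $4Kb$ full blocks, since $4\cdot18.5\cdot\frac43<99$.

Call a queue *steady* in a block if it has not withdrawn and makes no move in the block. A steady queue is served during the block, as otherwise it would move in the last slot. Two steady queues thus cannot share a server, because the lower bidder would never be served. So each block has at most $K$ steady queues.

A queue that has not withdrawn after $2b$ blocks was steady in at least $b$ of them. There are therefore at most $2bK/b=2K$ such queues. Each has already moved, so together they have fewer than $2Kb$ moves left. One of the next $2Kb$ blocks then contains no move.

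**The requests form a matching.** Since no server stalls, we have:

> $(\ast)$ A queue that was selected in each of the preceding $T_c$ slots of the epoch does not move.

In a block without moves, all requesting queues are steady. They use distinct servers and are selected throughout the block. By $(\ast)$, nobody moves again, which proves the first claim.

**The matching is nearly optimal.** Let $P_j$ be the highest bid that server $j$ receives in the epoch, or zero if there is none. Every private price for $j$ is at most $P_j$. The author of the bid $P_j$ is selected for as long as it repeats that bid, so by $(\ast)$ it never moves again. Writing $p$ for the final prices, with $p_{i,\perp}=0$, we obtain
$$\sum_jP_j\le\sum_ip_{i,\sigma(i)}. \tag{3}$$
Let $u_i=(1+\alpha)w_{i,\sigma(i)}-p_{i,\sigma(i)}$. We claim that
$$u_i\ge0\qquad\text{and}\qquad u_i\ge w_{i,j}-P_j\quad\text{for all } j. \tag{4}$$
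If queue $i$ has withdrawn, then $u_i=0$ and $w_{i,j}\le p_{i,j}\le P_j$. Otherwise, let $p'$ be its prices just before its last raise. That raise is at most $\alpha w_{i,\sigma(i)}$, so
$$u_i\ge w_{i,\sigma(i)}-p'_{i,\sigma(i)}=\max_j\,(w_{i,j}-p'_{i,j})>0,$$
which gives (4). By (4) and then (3),
$$\sum_{i,j}\phi_{i,j}w_{i,j}\le\sum_iu_i+\sum_jP_j\le(1+\alpha)\sum_iw_{i,\sigma(i)}.\qquad∎$$

### 3.4 The drift over one epoch (Lemma 2)

Write $Q_i=Q_i(t_\ell)$ and $\Lambda=\sum_i\lambda_iQ_i$. Let $G$ be the indicator that the epoch is good, and let $W=G\sum_i\mu_{i,\sigma(i)}Q_i$.

**The epoch is usually good.** A queue that runs the auction requests only servers with $\bar\mu_{i,j}>0$, hence with $\mu_{i,j}\ge\delta$. A stall can start in $T_s+1$ slots at each of $K$ servers. By (2), given the past, the epoch fails to be good with probability at most
$$1/L+K(T_s+1)(1-\delta)^{T_c}\le\alpha .$$

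**Service outweighs arrivals.** Consider a good epoch, take $\phi$ from (1), and let $z_i$ indicate that queue $i$ is misled. Then
$$(1-\alpha)(1+\varepsilon)\lambda_i\le\sum_j\phi_{i,j}\bar\mu_{i,j}+z_i,\qquad\bar\mu_{i,\sigma(i)}\le(1+2\alpha)\mu_{i,\sigma(i)}+z_i .$$
(If $z_i=1$, both left sides are at most one.) Multiply by $Q_i$, sum over $i$, and join the two bounds by Lemma 1:
$$(1-\alpha)(1+\varepsilon)\Lambda\le(1+\alpha)\big((1+2\alpha)W+R_\ell\big)+R_\ell\le(1+\alpha)(1+2\alpha)(W+2R_\ell).$$
Thus, whether or not the epoch is good,
$$W+2R_\ell\ge(1-4\alpha)(1+\varepsilon)G\Lambda. \tag{5}$$
We have $\mathbb E[G\Lambda]\ge(1-\alpha)\mathbb E[\Lambda]$ and $H\ge(1-\alpha)L$. Since $(1-6\alpha)(1+\varepsilon)\ge1+\varepsilon/4$, it follows that
$$H\,\mathbb E[W]\ge(1+\varepsilon/4)L\,\mathbb E[\Lambda]-2L\,\mathbb E[R_\ell]. \tag{6}$$

**The drift.** Let $a_i$ count the arrivals to queue $i$ in the epoch, and let $d_i$ count its services in the last $H$ slots. Each service removes one of the $Q_i$ initial jobs as long as any remain, so $Q_i(t_{\ell+1})\le(Q_i-d_i)^++a_i$. Squaring gives
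$$Q_i(t_{\ell+1})^2\le Q_i^2+a_i^2+d_i^2+2Q_i(a_i-d_i). \tag{7}$$
Since $a_i,d_i\le L$, both $\mathbb E[\sum_ia_i^2]$ and $\sum_id_i^2$ are at most $KL^2$. The variables $G$ and $\sigma$ are determined before the last $H$ slots, and in a good epoch every committed queue is selected in all of these slots. Hence $\mathbb E[\sum_iQ_id_i]\ge H\,\mathbb E[W]$. Summing (7) and using (6),
$$\mathbb E[V_{\ell+1}-V_\ell]\le2KL^2+2L\,\mathbb E[\Lambda]-2H\,\mathbb E[W]\le2KL^2+4L\,\mathbb E[R_\ell]-\frac{\varepsilon L}2\,\mathbb E[\Lambda]. \tag{8}$$
Finally, a queue grows by at most $L$ within the epoch, so $C_\ell\le L\,\mathbb E[\Lambda]+KL^2$. Together with (8), this proves the lemma. ∎

## 4 Learning through forced exploration

### 4.1 Samples and the algorithm

Both learning algorithms collect samples in the same way. To *sample* during an interval in which it repeats one request to server $j$, queue $i$ records $S_i(t)$ in every slot after its first service in that interval.

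At the start of an epoch, let $n_{i,j}$ be the number of slots recorded so far and $\hat\mu_{i,j}$ the mean of the records. For the analysis, let $\check\mu_{i,j}$ be the mean of the coins $S_{i,j}(t)$ over the same slots. A record equals its coin whenever the queue is selected.

**Lemma 3.** *Fix an epoch, a pair $(i,j)$, and a constant $x\ge1$ such that $n_{i,j}\le x$ always. Then*
$$\Pr\Big\{n_{i,j}\ge1\ \text{ and }\ |\check\mu_{i,j}-\mu_{i,j}|>\sqrt{3\ln x/n_{i,j}}\Big\}\le2x^{-5}.$$

*Proof.* The past determines whether a slot is recorded, so the coins of the recorded slots are i.i.d. by optional skipping. Hoeffding's inequality gives the bound $2x^{-6}$ for each of the at most $x$ positive values of $n_{i,j}$. ∎

DAM.FE has a parameter $\gamma\in(0,1)$. In epoch $\ell$, each queue independently *explores* with probability $\min(1,K/\ell^\gamma)$. An exploring queue picks a uniformly random server, bids $(t_\ell+L+1)(1+\eta_i)$ for it throughout the epoch, and samples. Every other queue runs the auction with
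$$\bar\mu_{i,j}=\min\Big(1,\hat\mu_{i,j}+\sqrt{3\ln t_\ell/n_{i,j}}\Big)\ \text{ if } n_{i,j}\ge1,\qquad\bar\mu_{i,j}=0\ \text{ otherwise.}$$

### 4.2 Main result for DAM.FE and its proof

Let $T_0=\ell_0L+1$, where $\ell_0$ is any integer with
$$\ell_0\ge\max\Big((NKL)^{1/\gamma},\ \big(160\ln(2NKL)\big)^{1/(1-\gamma)},\ \big(320/(1-\gamma)\big)^{2/(1-\gamma)}\Big). \tag{9}$$
The value of $\ell_0$ in [FLW24] satisfies (9), so the next theorem contains their guarantee.

**Theorem 2.** *Under DAM.FE, for every $T\ge1$,*
$$\mathrm{Obj}(T)=O\Big(\frac{KL}\varepsilon+\frac{K\min(T,T_0)^2}{\varepsilon T}\Big).$$

The only additional ingredient is a concentration estimate (proof in Appendix A).

**Lemma 4.** *Under DAM.FE, $\mathbb E[R_\ell]\le1$ for every $\ell>\ell_0$.*

*Proof of Theorem 2.* The slots $t\le\min(T,T_0)$ contribute at most $K\min(T,T_0)^2$ to $T\cdot\mathrm{Obj}(T)$, which settles the case $T\le T_0$. In an epoch $\ell>\ell_0$, some queue explores with probability at most $NK/\ell^\gamma\le1/L$. A pair with $\mu_{i,j}=0$ has no records, so its estimate is zero. Lemma 2 therefore applies. Since $\mathbb E[V_{\ell_0+1}]\le T_0\sum_i\mathbb E[Q_i(T_0)]\le KT_0^2$, Lemmas 2 and 4 give
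$$\varepsilon\sum_{\ell_0<\ell\le\ell_T}C_\ell\le(5KL^2+8L)\ell_T+2KT_0^2=O(KLT+KT_0^2).\qquad∎$$

## 5 Learning through optimistic estimates

### 5.1 The algorithm and main result

As in [FLW24], we now assume that $\mu_{i,j}\ge\delta$ for all pairs. Under DAM.UCB, every queue runs the auction in every epoch and samples during the commit phase. Its estimates are
$$\bar\mu_{i,j}=\max\big(\delta,\min(1,\hat\mu_{i,j}+\Delta_{i,j})\big),\qquad\Delta_{i,j}=\sqrt{3\ln(t_\ell+K)/n_{i,j}},$$
with $\Delta_{i,j}=\infty$ and $\hat\mu_{i,j}=0$ when $n_{i,j}=0$.

**Theorem 3.** *Under DAM.UCB, for every $T\ge1$ and with $m=K+\ln(T+K)$,*
$$\mathrm{Obj}(T)\le\frac{20KL}\varepsilon+\frac{288\,NL^2m^2}{\varepsilon^2T}.$$

Take $\kappa=K+\log N$ and let $\lambda^\star=\sum_i1/\lambda_i$. Since $N\le\lambda^\star$ and $m\le3K\ln(T+K)$, Theorem 3 implies the guarantee of [FLW24],
$$\mathrm{Obj}(T)=O\Big(\frac{K^2T_c}{\varepsilon^3}(\log N+K)+\lambda^\star\frac{(KL)^2}{\varepsilon^2}\cdot\frac{\ln^2(T+K)}T\Big).$$

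### 5.2 Proof of the main result for DAM.UCB

Let $M_i=\max_{t\le\ell_TL}Q_i(t)$ be the peak length of queue $i$. We first bound the errors by the peaks (proof in Section 5.3), and then the peaks by the objective.

**Lemma 5.** *Under DAM.UCB, $\ \sum_{\ell\le\ell_T}\mathbb E[R_\ell]\le\sum_i\big(1+m\,\mathbb E[M_i]\big)$.*

**Lemma 6.** *Under any algorithm, for every queue $i$ and integer $h\ge1$,*
$$\mathbb E[M_i]\le h+\frac1h\sum_{t\le\ell_TL}\lambda_i\mathbb E[Q_i(t)].$$

*Proof.* On the way to the peak, at least $M_i-h$ arrivals find $h$ or more jobs in the queue. Hence $h(M_i-h)\le\sum_{t\le\ell_TL}A_i(t)Q_i(t)$. Take expectations, noting that $A_i(t)$ is independent of $Q_i(t)$. ∎

*Proof of Theorem 3.* Let $C=\sum_{\ell\le\ell_T}C_\ell$, which is finite and at least $T\cdot\mathrm{Obj}(T)$. Sum Lemma 2 over the epochs and apply Lemmas 5 and 6:
$$\varepsilon C\le10KLT+8L\sum_i\big(1+m\,\mathbb E[M_i]\big)\le10KLT+8LN(1+mh)+\frac{8Lm}hC .$$
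Choose $h=\lceil16Lm/\varepsilon\rceil$. The last term is then at most $\varepsilon C/2$, and $1+mh\le18Lm^2/\varepsilon$. Rearranging proves the theorem. ∎

### 5.3 Counting the errors (Lemma 5)

No request changes during a commit phase, so a queue that is served once is selected for the rest of the phase. Thus $\hat\mu_{i,j}=\check\mu_{i,j}$. Fix a queue $i$. We split the epochs $\ell\le\ell_T$ in which it is misled into two kinds.

**Some confidence interval fails.** Suppose that $|\hat\mu_{i,j}-\mu_{i,j}|>\Delta_{i,j}$ for some $j$. We use $Q_i(t_\ell)\le t_\ell$ and Lemma 3 with $x=t_\ell+K$. The expected contribution of queue $i$ to $\sum_\ell R_\ell$ from these epochs is at most
$$\sum_\ell\frac{2Kt_\ell}{(t_\ell+K)^5}\le\sum_{x\ge2}\frac2{x^3}\le1 .$$

**All confidence intervals hold.** Now $\mu_{i,j}\le\bar\mu_{i,j}\le\mu_{i,j}+2\Delta_{i,j}$ for all $j$. Since the queue is misled, it commits to a server $j$ with $\Delta_{i,j}>\alpha\delta$. By (2) and $t_\ell\le T$,
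$$n_{i,j}<\frac{3\ln(T+K)}{(\alpha\delta)^2}\le\frac{H\ln(T+K)}K .$$
The epoch is good, so queue $i$ is alone at server $j$ and is served within the first $T_c$ slots of the commit phase. Hence $n_{i,j}$ grows by at least $H$. This can happen at most $1+\ln(T+K)/K$ times per server, so at most $m$ times in total. Each such epoch contributes at most $M_i$. ∎

## 6 Queues that join and leave

In the dynamic model of [FLW24], an oblivious adversary fixes the set $\mathcal I(t)$ of queues present in slot $t$. Each queue is present for one interval of slots and starts empty. We set $Q_i(t)=0$ outside this interval. Condition (1) holds for every $\mathcal I(t)$, and all service rates are at least $\delta$.

Under dynamic DAM.UCB, a queue takes part in the epochs at whose start it is present. In $\Delta_{i,j}$, it replaces $t_\ell$ by its *age*, the number of slots up to $t_\ell$ in which it has been present. Let $s_i$ be the number of slots up to $T$ in which queue $i$ is present, and let $m_i=K+\ln(s_i+K)$.

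**Theorem 4.** *Under dynamic DAM.UCB, for every $T\ge1$,*
$$\mathrm{Obj}(T)=O\Big(\frac{KL}\varepsilon+\frac{L^2}{\varepsilon^2T}\sum_{i:\,s_i\ge1}m_i^2\Big).$$
*If $|\mathcal I(t)|\le N$ for all $t$, this is $O\big(KL/\varepsilon+N(KL)^2/\varepsilon^2\big)$.*

The first bound implies the theorem of [FLW24] for this model, which has $\lambda_i^{-1}K^2\ln^2(s_i+K+1)$ in place of $m_i^2$. The second implies their corollary and needs no lower bound on the arrival rates. The reason is that departures change only a constant in Lemma 2. The proof is in Appendix B.

## 7 Conclusions

We derived the guarantees of the Decentralized Auction Mechanism from a double count, one drift inequality, and a bound on peak queue lengths. The proof points to two questions.

* Our convergence bound of $O(K^2/\varepsilon)$ blocks allows the last $2K$ queues to move one at a time. Can an auction with the same feedback converge faster? This would shorten the epochs and narrow the gap to centralized MaxWeight.
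* The cost of learning in Theorem 3 is linear in $N$, although the total arrival rate is at most $K$. We do not know whether this dependence is necessary.

## A Deferred proof from Section 4 (Lemma 4)

Fix $\ell>\ell_0$, and let $t=t_\ell$ and $y=\ln(2NKt)$. By (9) and the inequality $\ln\ell\le\frac2{1-\gamma}\ell^{(1-\gamma)/2}$,
$$t\ge\ell\ge\ell^\gamma\ge NKL,\qquad\ell^{1-\gamma}\ge80\ln(2NKL)+80\ln\ell\ge80y .$$

**Few records differ from their coins.** An auction bid can exceed the length of the bidding queue, by a factor of at most $1+\alpha$. It may therefore beat an exploration bid. Call epoch $r$ *disturbed* if some auction bid in it exceeds $t_r$. In an undisturbed epoch, an explored server selects the same explorer throughout, so all records equal their coins.

The first epoch is undisturbed. If epoch $r\ge2$ is disturbed, then some queue had fewer than $\alpha s$ slots without an arrival among the first $s=(r-1)L$. The expected number of such slots is at least $\varepsilon s/(1+\varepsilon)\ge8\alpha s$. By Chernoff's bound, epoch $r$ is disturbed with probability at most $Ne^{-\alpha s}$.

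Sum over $r$ and use $\alpha L\ge1$. Except with probability $2Ne^{-2y}$, every disturbed epoch has $(r-1)L\le2y/\alpha$. It then ends by slot $4y/\alpha$ and has $r\le4y<\ell/2$.

**There are many records.** Fix a pair with $\mu_{i,j}>0$ and an epoch $r\in[\ell/2,\ell)$. Each queue explores server $j$ in this epoch with probability $r^{-\gamma}\in[\ell^{-\gamma},2/(NKL)]$. Let $B_r$ be the event that queue $i$ is the only one to do so and that one of the first $T_c$ coins $S_{i,j}$ of the epoch equals one. By (2),
$$\Pr\{B_r\}\ge\ell^{-\gamma}(1-2/L)(1-\alpha/2)\ge\ell^{-\gamma}/2 .$$
These $\lfloor\ell/2\rfloor$ events are independent, and the expected number that occur is at least $\ell^{1-\gamma}/5\ge16y$. Except with probability $e^{-2y}$, at least $8y$ of them occur. In an undisturbed epoch, $B_r$ yields at least $H$ records. So $n_{i,j}\ge8yH\ge24y/(\alpha\delta)^2$.

**The estimates are accurate.** Exclude the failures above and those of Lemma 3 with $x=t$, for all pairs. Their total probability is at most
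$$(2N+NK)e^{-2y}+2NKt^{-5}\le\frac1{Nt}.$$
For a pair with $\mu_{i,j}>0$, we now have $|\check\mu_{i,j}-\mu_{i,j}|\le\sqrt{3\ln t/n_{i,j}}\le\alpha\delta$. No record exceeds its coin, and at most $4y/\alpha\le\alpha\delta n_{i,j}$ records fall below it. Hence $\check\mu_{i,j}-\alpha\delta\le\hat\mu_{i,j}\le\check\mu_{i,j}$, and so
$$\mu_{i,j}-\alpha\delta\le\bar\mu_{i,j}\le\mu_{i,j}+2\alpha\delta .$$
Pairs with $\mu_{i,j}=0$ have $\bar\mu_{i,j}=0$. Thus no queue is misled. Since $R_\ell\le Nt$ always, $\mathbb E[R_\ell]\le1$. ∎

## B Deferred proof from Section 6 (Theorem 4)

Fix an epoch $\ell$ and write $Q_i=Q_i(t_\ell)$. A queue of $\mathcal I(t_\ell)$ *stays* if it belongs to $\mathcal I(t_{\ell+1})$, and *leaves* otherwise. Let $Z=(\sum_{i\text{ leaves}}Q_i^2)^{1/2}$. The epoch is good if no server stalls. We restrict the sums in $W$ and $R_\ell$ to the queues that stay.

**The auction.** In Section 3.3, count the departure of a requesting queue as its withdrawal. The double count is unchanged, and $(\ast)$ holds for all moves other than departures. After a block without moves, the only moves are therefore departures, and the requests remain a matching. Inequality (4) holds for every queue that stays.

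The bid $P_j$ is still the last raise of its author, so distinct servers have distinct authors. If the author $i$ stays, then $P_j=p_{i,\sigma(i)}$. If it leaves, then $P_j\le2Q_i$. By Cauchy–Schwarz, (3) becomes $\sum_jP_j\le\sum_{i\text{ stays}}p_{i,\sigma(i)}+2\sqrt KZ$. So Lemma 1 holds for the queues that stay, with $2\sqrt KZ$ added to its right side.

**The drift.** The numbers $(1+\varepsilon)\lambda_i$ for $i\in\mathcal I(t_\ell)$ lie in $[0,1]$ and sum to at most $K$. Cauchy–Schwarz gives $(1+\varepsilon)\sum_{i\text{ leaves}}\lambda_iQ_i\le\sqrt KZ$. Hence (5) holds with $3\sqrt KZ$ added to its left side.

Sum (7) over $\mathcal I(t_{\ell+1})$, where newcomers have $Q_i=d_i=0$. The queues that leave contribute $Z^2$ to $V_\ell$ and nothing to $V_{\ell+1}$. The last expression in (8) therefore gains the term $6L\sqrt KZ-Z^2\le9KL^2$. The bound $C_\ell\le L\,\mathbb E[\Lambda]+KL^2$ still holds, because the arrival rates in each $\mathcal I(t)$ sum to at most $K$. Thus
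$$\varepsilon C_\ell\le23KL^2+8L\,\mathbb E[R_\ell]+2\,\mathbb E[V_\ell-V_{\ell+1}].$$

**The errors.** Requests can only disappear during a commit phase, so records still equal their coins. The age of queue $i$ bounds both $Q_i$ and $n_{i,j}$, and it is at most $s_i$ for $\ell\le\ell_T$. Section 5.3 therefore applies with the age in place of $t_\ell$ and $s_i$ in place of $T$. It gives
$$\sum_{\ell\le\ell_T}\mathbb E[R_\ell]\le\sum_{i:\,s_i\ge1}\big(1+m_i\,\mathbb E[M_i]\big).$$
Apply Lemma 6 to queue $i$ with $h=\lceil16Lm_i/\varepsilon\rceil$. As in Section 5.2,
$$\frac{\varepsilon C}2\le46KLT+\frac{144L^2}\varepsilon\sum_{i:\,s_i\ge1}m_i^2,$$
which is the first claim. The second follows from $m_i^2\le2K^2+2(s_i+K)\le6K^2s_i$ and $\sum_is_i\le NT$. ∎
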